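\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{openquestion}[lemma]{Open Question}

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cert}{\operatorname{cert}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}

\title{\textbf{Robust Certificates in VC Classes:\\ Quasi-Polynomial Size, and Linear Size with Slack}}
\author{Claude}
\date{Autonomous unpublished manuscript}

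\begin{document}
\maketitle

\begin{abstract}
A $b$-robust certificate for a prediction is a subset of the training data on which every hypothesis that predicts otherwise makes more than $b$ mistakes. Blum, Hanneke, Pabbaraju and Saless showed that the smallest certificate has worst-case size $s_b-1$, where $s_b$ is the robust hollow star number of the class, and they asked for upper bounds on $s_b$. The best known general bound comes from the tolerant Helly theorem. It is exponential in $\min\{s_0,b\}$, where $s_0$ is the ordinary hollow star number.

We prove that a class of VC dimension $d$ satisfies $s_b\le (b+1)\,s_0^{O(1+d\log(1+b/d))}$. This is one end of a trade-off. If the full training set certifies the prediction against $B\ge b$ corruptions, then it contains a $b$-robust certificate of size $(b+1)\,s_0^{O(1+\Lambda)}$, where $\Lambda=d\ln\frac{B+d}{B-b+d}$. In particular, any constant-factor gap between $B$ and $b$ makes the size linear in $b$. The exponent is optimal up to an absolute constant for all $d\ge2$ and $B\ge b$, once $s_0$ is at least a constant times $(d+\Lambda)^2$. Thus $s_b$ can be superpolynomial in $s_0$ and $b$ already in VC dimension two. For halfspaces in $\R^d$ and small relative slack $\eps\ge d/b$, we show that the worst-case size is $b\,\eps^{-\Theta(d)}$.
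\end{abstract}

\section{Introduction}

One way to justify a prediction is to exhibit training examples that force it. Suppose that the target function lies in a class $\cH$ and that at most $b$ training labels are wrong. If every hypothesis that denies the label $y$ to a test point $x$ errs more than $b$ times on the exhibited examples, then $y$ is the true label of $x$. Blum, Hanneke, Pabbaraju and Saless \cite{BHPS25} call such a set of examples a \emph{$b$-robust certificate}. Their main theorem says that the smallest certificate has worst-case size exactly $s_b-1$, where $s_b$ is a new parameter of $\cH$, its $b$-robust hollow star number.

To know whether certificates are short, one still has to bound $s_b$. The case $b=0$ is the hollow star number of \cite{BHMZ20}, which is known for many classes. Blum et al.\ prove that $s_b\ge(b+1)(s_0-1)+1$ and ask for an upper bound. The tolerant Helly theorem \cite{MO11,Tuz85} supplies one:
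\begin{equation}\label{eq:old}
s_b\le 2\binom{s_0+b}{b+1}.
\end{equation}
When $s_0=b$, these bounds leave a gap between $b^2$ and roughly $4^b$.

We show that the VC dimension determines how large $s_b$ can be within this gap. We also allow the training set to certify the prediction against some number $B\ge b$ of corruptions, as it typically will when data are plentiful. The setting of the main theorem of \cite{BHPS25} is $B=b$.

\subsection{Main Contributions}

Let $\cH$ have VC dimension at most $d$ and hollow star number at most $s$, where $d\ge1$ and $s\ge 2$. Our bounds are stated in terms of the \emph{effective budget}
\begin{equation}\label{eq:Lambda}
\Lambda=d\ln\frac{B+d}{B-b+d},\qquad\text{which satisfies}\qquad \frac{db}{B+d}\le\Lambda\le b .
\end{equation}

\begin{enumerate}
\item We prove that there is always a $b$-robust certificate of size $(b+1)\,s^{O(1+\Lambda)}$ (Theorem~\ref{thm:upper}). Three special cases are as follows.
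\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
Robustness of the training set & Certificate size\\ \hline
$B=b$ & $(b+1)\,s^{O(1+d\log(1+b/d))}$\\
$B\ge(1+\eps)b$ & $(b+1)\,s^{O(1+d\log(1+1/\eps))}$\\
$B\ge(d+1)b$ & $(b+1)\,s^{O(1)}$
\end{tabular}
\end{center}
For fixed $d$, the first row is quasi-polynomial in $s$ and $b$. For a fixed class it is a polynomial in $b$ of degree $O(d\log s)$, whereas \eqref{eq:old} gives degree $s-1$.

\item We construct classes that require $(b+1)\,s^{\Omega(1+\Lambda)}$ examples, for all $d\ge2$, $B\ge b$ and $s\ge256(d+\Lambda)^2$ (Theorem~\ref{thm:lower}). For example, among classes with VC dimension at most $2$ and $s_0\le b$, the largest value of $s_b$ is $b^{\Theta(\log b)}$.

\item For halfspaces in $\R^d$ and $B=(1+\eps)b$, with $\eps$ small and at least $d/b$, we show that the worst-case size is $b\,\eps^{-\Theta(d)}$ (Theorem~\ref{thm:half}).
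\end{enumerate}

\subsection{Context and Related Work}

Montejano and Oliveros \cite{MO11} bound the Helly number with tolerance by the largest number of vertices of a $\tau$-critical hypergraph. Combined with Tuza's estimate of that number \cite{Tuz85}, this gives \eqref{eq:old}. Both statements are collected in the introduction of \cite{KL21}, and \cite{KL21,Sel26} pursue topological extensions. B\'ar\'any and Perles \cite{BP90} study the corresponding Carath\'eodory number (see also \cite[Section 7.3]{BK22}). As noted in \cite{BHPS25}, their construction shows that halfspaces have $s_b=\Omega_b(d^{b+1})$ for fixed $b$. These bounds concern $B=b$ and do not involve the VC dimension as a separate parameter. We know of no earlier bound on $s_b$ that does.

At the other extreme, Blum et al.\ \cite[Theorem 4.1]{BHPS25} show that a sufficiently large random sample contains $b+1$ disjoint $0$-robust certificates, whose union is $b$-robust. Our trade-off covers the range between this situation and $B=b$. Slack has also been used to shrink hitting set instances in lossy kernelization \cite{FLL23}.

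Several of our steps adapt known ideas. Lemma~\ref{lem:basic}(iii) is the projection property of \cite{BHMZ20}. The proof of Lemma~\ref{lem:window} passes to an extremal subfamily, as in spreadness arguments \cite{ALWZ21}, and then uses a planted second moment in the spirit of \cite{MNSZ22}. Lemma~\ref{lem:sauer} extends the algebraic proof of Sauer's lemma \cite{Smo97,ARS02} to partly adaptive queries. The ``tags'' in our lower bounds descend from the degree-one vertices in constructions of $\tau$-critical hypergraphs \cite{GLT82}. For halfspaces we use the sampling lemma of \cite{Cla95,GW01}.

\section{Preliminaries}

\subsection{Notation}

Hypotheses take values in $\{-1,+1\}$, and $\sign(0)=+1$. A dataset is a finite sequence of labeled points, possibly with repeats, and its subsets are its subsequences. Throughout, $s\ge2$, $d\ge1$ and $B\ge b\ge0$ are integers, and all implied constants are absolute. If $\nu$ is a distribution on subsets of a finite set $V$ and $v\in V$, we write $\nu_v=\nu\{E:v\in E\}$.

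We use two standard facts about a family of VC dimension at most $d$ on an $n$-element set.
\begin{itemize}
\item \emph{Sauer's lemma} \cite{Sau72}. The family has at most $(n+1)^d$ members, and at most $(en/d)^d$ if $n\ge d$.
\item \emph{The $\eps$-net theorem} \cite{HW87,BEHW89}. For $\eps\le1/2$, a sample of $O((d/\eps)\log(1/\eps))$ independent uniform elements meets every member of size at least $\eps n$, with probability at least $7/8$. The same holds for symmetric differences of two members, since these form a family of VC dimension $O(d)$.
\end{itemize}

\subsection{Formal Setting}

A \emph{rival} of a labeled point $(x,y)$ is a hypothesis $h\in\cH$ with $h(x)\ne y$.

\begin{definition}[Robust Certificate \cite{BHPS25}]
A dataset is a $b$-robust certificate for $(x,y)$ if some $h\in\cH$ makes at most $b$ mistakes on it and every rival makes more than $b$.
\end{definition}

\begin{definition}[Hollow Star Number \cite{BHMZ20}]
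A dataset is realizable if some $h\in\cH$ makes no mistake on it. A hollow star is an unrealizable dataset whose proper subsets are all realizable. The hollow star number $s_0$ is the supremum of the sizes of hollow stars.
\end{definition}

\begin{definition}[Certificate Size with Slack]
A $(b,B)$-instance consists of a dataset $S$ and a point $(x,y)$ such that some $h\in\cH$ makes at most $b$ mistakes on $S$ and every rival makes more than $B$. We write $\cert_\cH(b,B)$ for the supremum, over such instances, of the size of the smallest $b$-robust certificate for $(x,y)$ contained in $S$.
\end{definition}

In this notation, the main theorem of Blum et al.\ \cite[Theorem 3.7]{BHPS25} reads $\cert_\cH(b,b)=s_b-1$. We need nothing else about $s_b$, so the reader may take this as its definition.

\section{Upper Bounds on Certificate Size}

When should we expect to beat \eqref{eq:old}? The hollow star number can be far larger than the VC dimension, as the following class shows.

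\begin{example}[Integer Weights]
Consider the classifiers $(z,t)\mapsto\sign(w^Tz-t)$ on $\R^d\times\R$, with $w\in\mathbb Z^d$. The VC dimension is at most $d+1$, and Doignon's theorem \cite{Doi73} gives $s_0\le2^d$. Then \eqref{eq:old} bounds $s_b$ by a polynomial in $b$ of degree $2^d-1$. The next theorem lowers the degree to $O(d^2)$.
\end{example}

\begin{theorem}[The Effective Budget Controls Certificate Size]\label{thm:upper}
There is an absolute constant $C$ such that every class $\cH$ with VC dimension at most $d$ and hollow star number at most $s$ satisfies
\[
\cert_\cH(b,B)\le(b+1)\,s^{C(1+\Lambda)}\qquad\text{for all }B\ge b\ge0 .
\]
In particular, $s_b\le1+(b+1)\,s^{C(1+d\ln(1+b/d))}$.
\end{theorem}

The core of the proof is Proposition~\ref{prop:heavy}: under any distribution on rivals, some rival has more than $b$ mistakes that are each made with noticeable probability. A greedy procedure turns this into a certificate. To find these mistakes, we show that a small set of examples, which we call a window, captures a constant fraction of those still missing (Lemma~\ref{lem:window}). We repeat this step $O(1+\Lambda/d)$ times, and control the number of cases that arise by an adaptive form of Sauer's lemma (Lemma~\ref{lem:sauer}).

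\subsection{From Hypotheses to Set Systems}

\begin{definition}[Systems and Covers]
Let $\cE$ be a nonempty family of subsets of a finite set $V$. A $b$-cover is a set $U\subseteq V$ with $|E\cap U|>b$ for all $E\in\cE$. A transversal is a $0$-cover. We call $\cE$ an $(s,d)$-system if it has VC dimension at most $d$ and every transversal contains a transversal of size at most $s$.
\end{definition}

The restriction $\{E\cap V':E\in\cE\}$ to a set $V'\subseteq V$ is again an $(s,d)$-system, because its transversals are the transversals of $\cE$ contained in $V'$.

Fix a $(b,B)$-instance for a class as in Theorem~\ref{thm:upper}. If there is no rival, the empty dataset is a certificate. Otherwise let $V$ be the set of positions in $S$, and let the \emph{error system} $\cE$ consist of the sets of positions at which the rivals err. Its members have size greater than $B$, and its $b$-covers are exactly the $b$-robust certificates in $S$.

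The error system is an $(s,d)$-system. A shattered set of positions carries distinct points that are shattered by $\cH$, so it has size at most $d$. If $T$ is a transversal, then the examples in $T$ together with $(x,-y)$ are unrealizable, so they contain a hollow star. Every rival is correct on $(x,-y)$, so the at most $s$ positions of $T$ in this hollow star form a transversal.

\begin{lemma}[Elementary Bounds]\label{lem:basic}
Let $\cE$ be an $(s,d)$-system.
\begin{enumerate}
\item[(i)] If all members have size greater than $b$, there is a $b$-cover of size at most $s^{b+2}$.
\item[(ii)] If all members have size greater than $sb$, there is a $b$-cover of size at most $(b+1)s$.
\item[(iii)] For every distribution $\mu$ on $\cE$, the set $\{v:\mu_v\ge1/s\}$ contains a member of $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $|Z|\le b$, then $V\setminus Z$ is a transversal, so it contains a transversal $T(Z)$ of size at most $s$. Grow a tree of depth $b+1$ with root $\emptyset$, in which the children of $Z$ are the sets $Z\cup\{v\}$ with $v\in T(Z)$. A member that contains an internal node contains one of its children. Hence every member contains a leaf, and the union of the leaves is a $b$-cover of size at most $s+\dots+s^{b+1}\le s^{b+2}$.

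(ii) The complement of any set of at most $sb$ elements is a transversal. So we can choose $b+1$ disjoint transversals of size at most $s$, one after another, and take their union.

(iii) Otherwise the complement of this set contains a transversal $T$ with $|T|\le s$, and then $1\le\sum_{v\in T}\mu_v<1$.
\end{proof}

\subsection{Finding a Small Window}

\begin{lemma}[Window Lemma]\label{lem:window}
There is an absolute constant $C_1$ for which the following holds. Let $\cE$ be an $(s,d)$-system whose members have size at least $\Delta$, a positive integer. Let $0\le k\le2\Delta$ and $\eta=s^{-C_1(1+dk/\Delta)}$. Let $\nu$ be a distribution on $\cE$, and let $G\subseteq V$ contain every $v$ with $\nu_v\ge\eta$. Suppose that $|E\cap G|\le k$ for all $E\in\supp\nu$. Then some $W\subseteq G$ satisfies
\[
|W|\le s^{15}\Delta\qquad\text{and}\qquad \nu\{E:|E\cap W|\ge\Delta/4\}\ge\eta .
\]
\end{lemma}

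\begin{proof}
Let $\lambda=C_0d\ln s/\Delta$ for a large absolute constant $C_0$, and let $\gamma=e^{-2\lambda k}$. Choose $C_1$ so that $\eta\le\gamma^4/(8s)$. Let $R$ contain each element of $G$ independently with probability $1-e^{-\lambda}$. For $\cF\subseteq\supp\nu$, let $\cF_R$ consist of the members of $\cF$ disjoint from $R$, and put
\[
Q(\cF)=\Ex\big[\nu(\cF_R)^2\big]=\sum_{E,E'\in\cF}\nu(E)\nu(E')\,e^{-\lambda|(E\cup E')\cap G|}.
\]
Then $\gamma\,\nu(\cF)^2\le Q(\cF)\le\nu(\cF)^2$.

\paragraph{An extremal subfamily.} Fix a nonempty $\cF$ that maximizes $Q(\cF)/\nu(\cF)^{3/2}$. The maximum is at least $\gamma$, by comparison with $\supp\nu$, and it is at most $\nu(\cF)^{1/2}$. Therefore $\nu(\cF)\ge\gamma^2$ and $Q(\cF)\ge\gamma^4$. Let $\cF^v$ consist of the members of $\cF$ containing $v$, and let $q_v=\nu(\cF^v)/\nu(\cF)$. Maximality gives
\begin{equation}\label{eq:extremal}
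Q(\cF^v)\le q_v^{3/2}\,Q(\cF).
\end{equation}
Define $W=\{v\in G:q_v\ge(32s^2)^{-2}\}$. Since $\sum_{v\in G}q_v\le2\Delta$, we have $|W|\le2^{11}s^4\Delta\le s^{15}\Delta$.

\paragraph{Planting two members.} Draw $R$ and $E,E'\sim\nu$ independently, and condition on $E,E'\in\cF_R$, an event of probability $Q(\cF)$. Write $\bP^*$ and $\Ex^*$ for the conditioned law. Under it, $R$ has density $\nu(\cF_R)^2/Q(\cF)$ with respect to its original law. Let
\[
\mu=\nu(\,\cdot\mid\cF_R),\qquad X=\{v:\mu_v\ge1/s\},\qquad W'=W\setminus(E\cup E').
\]
Note that $X\cap R=\emptyset$. We claim that each of the following events fails with $\bP^*$-probability at most $1/4$.

\emph{(a) $X\subseteq G$.} By the density formula, $\bP^*[\nu(\cF_R)<\gamma^2/2]\le\gamma^4/(4Q(\cF))\le1/4$. When $\nu(\cF_R)\ge\gamma^2/2$, every $v\in X$ has $\nu_v\ge\gamma^2/(2s)\ge\eta$, and so lies in $G$.

\emph{(b) $|X\cap(G\setminus W)|<\Delta/4$.} The density formula and \eqref{eq:extremal} give $\Ex^*[\mu_v^2]=Q(\cF^v)/Q(\cF)\le q_v^{3/2}$. For $v\in G\setminus W$ it follows that $\bP^*[v\in X]\le s^2q_v^{3/2}\le q_v/32$. Thus $\Ex^*|X\cap(G\setminus W)|\le\Delta/16$, and Markov's inequality applies.

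\emph{(c) Every $D\in\cE$ with $|D\cap W'|\ge\Delta/4$ meets $R$.} Given $E$ and $E'$, the set $W'$ is fixed, and its elements still enter $R$ independently with probability $1-e^{-\lambda}$. Pad $W'$ with dummy elements to size $n=s^{15}\Delta$. We can generate $R\cap W'$ by making a Poisson number of uniform draws from the padded set, with mean $\lambda n=C_0s^{15}d\ln s$. For large $C_0$, there are at least $\lambda n/2$ draws with probability at least $7/8$, and that many suffice for the $\eps$-net theorem with $\eps=1/(4s^{15})$.

\paragraph{Conclusion.} With $\bP^*$-probability at least $1/4$, all three events hold. Suppose they do. By Lemma~\ref{lem:basic}(iii), $X$ contains a member $D$, which is disjoint from $R$. By (a) and (b) we have $|D\setminus W|<\Delta/4$, and by (c) we have $|D\cap W'|<\Delta/4$. Since $|D|\ge\Delta$, this forces $|W\cap(E\cup E')|>\Delta/2$.

By the symmetry between $E$ and $E'$, we obtain $\bP^*[|E\cap W|\ge\Delta/4]\ge1/8$. Removing the conditioning gives $\nu\{E:|E\cap W|\ge\Delta/4\}\ge Q(\cF)/8\ge\eta$.
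\end{proof}

\subsection{Counting with Queries Announced in Advance}

Between applications of Lemma~\ref{lem:window}, we must learn the intersection of a member with all earlier windows to increasing precision. Counting the outcomes separately in each round would make the exponent quadratic in the number of rounds. Sauer's lemma does not apply to all rounds at once, because the windows are chosen adaptively. However, most of our queries are known long before their answers are needed, and this is enough.

\begin{lemma}[Sauer's Lemma with Announced Queries]\label{lem:sauer}
Let $\cE\subseteq2^V$ have VC dimension at most $d$, and let $A,L$ be positive integers. A deterministic procedure examines an unknown $E\in\cE$ in $L$ rounds. In round $i$, it first announces sets $N_{i,t}\subseteq V$ for $i\le t\le L$, with $|N_{i,t}|\le dA^{t-i+1}$. These may depend on the answers from earlier rounds. It is then told $E\cap N_{i',i}$ for all $i'\le i$. As $E$ ranges over $\cE$, at most $(2eA)^{dL}$ transcripts occur.
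\end{lemma}

\begin{proof}
For each pair $i\le t$, create $dA^{t-i+1}$ \emph{slots} of \emph{length} $t-i+1$, and list the elements of $N_{i,t}$ in them in a fixed order. A transcript is determined by the $0/1$ vector $z$ that records which slots hold an element of $E$, with unused slots recording $0$. Let $\mathcal Z$ be the set of vectors that occur.

A slot of the pair $(i,t)$ is \emph{open} in round $\tau$ if $i\le\tau\le t$, and \emph{closed} if $t<\tau$. Call a set $T$ of slots \emph{sparse} if at most $d$ of its slots are open in each round. We show that the monomials $z^T=\prod_{u\in T}z_u$ with $T$ sparse span all real functions on $\mathcal Z$.

Order the slots so that $t$ is nondecreasing. Order sets of slots by declaring $T'<T$ if the last slot of $T\triangle T'$ lies in $T$. Suppose that $T$ contains a set $T_0$ of $d+1$ slots that are open in round $\tau$. The values $\alpha$ of the slots closed in that round determine the elements in all open slots. No $d+1$ elements are shattered, so for each $\alpha$ some pattern $\sigma^\alpha\in\{0,1\}^{T_0}$ never occurs together with $\alpha$. Hence, on $\mathcal Z$,
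\[
\sum_\alpha\mathbf 1[z_{\mathrm{closed}}=\alpha]\prod_{u\in T_0}\big(z_u-1+\sigma^\alpha_u\big)=0 .
\]
The indicators are polynomials in the closed variables, and they sum to $1$. So this identity expresses $z^{T_0}$ as a linear combination of monomials $z^{T_1\cup J}$, where $T_1\subsetneq T_0$ and $J$ consists of closed slots. Multiply by $z^{T\setminus T_0}$ and use $z_u^2=z_u$. Since closed slots precede open ones, this expresses $z^T$ through monomials $z^{T'}$ with $T'<T$. The set of all monomials spans, so by induction the sparse ones do too.

Thus $|\mathcal Z|$ is at most the number of sparse sets. Let $\ell(T)$ be the total length of the slots in $T$. A sparse set has $\ell(T)\le dL$, while
\[
\sum_T(2A)^{-\ell(T)}=\prod_u\big(1+(2A)^{-\ell(\{u\})}\big)\le\exp\Big(\sum_{1\le i\le t\le L}d\,2^{-(t-i+1)}\Big)\le e^{dL}.
\]
So there are at most $(2A)^{dL}e^{dL}$ sparse sets.
\end{proof}

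\subsection{Combining the Windows}

\begin{proposition}[Frequent Mistakes]\label{prop:heavy}
There is an absolute constant $C_2$ for which the following holds. Let $\cE$ be an $(s,d)$-system whose members have size greater than $B$, where $B\ge\max\{b,d\}$, and let $\theta=s^{-C_2(1+\Lambda)}$. For every distribution $\nu$ on $\cE$, some $E\in\supp\nu$ has more than $b$ elements $v$ with $\nu_v\ge\theta$.
\end{proposition}

\begin{proof}
Let $K=B+1$ and $G=\{v:\nu_v\ge\theta\}$. Suppose for a contradiction that
\begin{equation}\label{eq:contra}
|E\cap G|\le b\qquad\text{for all }E\in\supp\nu .
\end{equation}
By \eqref{eq:Lambda}, $\Lambda\ge db/(2K)$. If $b<K/4$, then Lemma~\ref{lem:window} with $\Delta=K$ and $k=b$ contradicts \eqref{eq:contra}, provided that $C_2\ge2C_1$. So assume that $b\ge K/4$, and hence that $\Lambda\ge d/8$.

\paragraph{Parameters.} Let $\Delta_0=K$ and $\Delta_j=\lfloor7\Delta_{j-1}/8\rfloor$. Let $L\ge1$ be the first index with $\Delta_L\le\max\{B-b,d\}$. For $1\le j\le L$ we have $\Delta_{j-1}\ge2$, and so $\Delta_j\ge\Delta_{j-1}/2$. Moreover,
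\begin{equation}\label{eq:ratio}
\frac{K}{\max\{B-b,d\}}\le2e^{\Lambda/d},\qquad\text{and therefore}\qquad dL=O(\Lambda).
\end{equation}
We will use Lemma~\ref{lem:window} with $k=2\Delta$. It then gives windows of size at most $\omega\Delta$ and probability at least $\eta$, where $\omega=s^{15}$ and $\eta=s^{-C_1(1+2d)}$. Let $A$ be a sufficiently large constant multiple of $\omega^2$, and let $M=(2eA)^{dL}$. By \eqref{eq:ratio}, for large $C_2$ we have
\begin{equation}\label{eq:theta}
\theta\le(\eta/2)^L/M .
\end{equation}

\paragraph{A tree of subfamilies.} We build a tree whose nodes are nonempty subfamilies of $\supp\nu$, with root $\supp\nu$. The ancestors of a node $\cF$ at depth $j$ will have chosen windows $W_1,\dots,W_j\subseteq G$ with $|W_i|\le\omega\Delta_{i-1}$. Writing $U$ for their union, we maintain
\begin{equation}\label{eq:inv}
|E\cap U|\ge K-\Delta_j\quad\text{and}\quad|(E\triangle E')\cap U|\le\Delta_j/8\qquad\text{for all }E,E'\in\cF .
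\end{equation}
This holds at the root. A node $\cF$ at depth $j<L$ is expanded if $\nu(\cF)\ge\theta/\eta$, in the following way.

Choose $E_0\in\cF$ and a set $Z\subseteq E_0\cap U$ of size $K-\Delta_j$. Every member of $\cE$ has at least $\Delta_j$ elements outside $Z$. By \eqref{eq:inv}, every $E\in\cF$ has $|E\cap Z|\ge K-9\Delta_j/8$. As $Z\subseteq G$, assumption \eqref{eq:contra} then gives $|E\cap(G\setminus Z)|\le2\Delta_j$. Also, every element with probability at least $\eta$ under $\nu(\,\cdot\mid\cF)$ lies in $G$. So Lemma~\ref{lem:window} applies to the restriction of $\cE$ to $V\setminus Z$, with the distribution induced by $\nu(\,\cdot\mid\cF)$. It gives $W_{j+1}\subseteq G\setminus Z$, of size at most $\omega\Delta_j$, such that
\[
\cF'=\{E\in\cF:|E\cap W_{j+1}|\ge\Delta_j/4\}\qquad\text{has}\qquad\nu(\cF')\ge\eta\,\nu(\cF).
\]
Each $E\in\cF'$ has at least $K-7\Delta_j/8$ elements in $Z\cup W_{j+1}$, and hence at least $K-\Delta_{j+1}$ by integrality. This is the first half of \eqref{eq:inv} at depth $j+1$.

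Whenever a window $W_i$ is chosen, we also fix sets $N_{i,t}\subseteq W_i$ for all $i\le t\le L$. With $\ell=t-i+1$, we require that any two members that agree on $N_{i,t}$ differ on at most $2^{-\ell}\Delta_t/8$ elements of $W_i$. Since $\Delta_t\ge2^{-\ell}\Delta_{i-1}$, an $\eps$-net for symmetric differences with $\eps=4^{-\ell}/(8\omega)$ has this property. So we may take $|N_{i,t}|\le dA^\ell$.

The children of $\cF$ are the classes into which $\cF'$ is divided by agreement on $\bigcup_{i\le j+1}N_{i,j+1}$. Summing over the windows gives the second half of \eqref{eq:inv}.

\paragraph{The tree reaches depth $L$.} The tree defines a procedure as in Lemma~\ref{lem:sauer}. At each node it announces the sets fixed there, reads the answers, and moves to the matching child. If it cannot continue, it announces empty sets from then on. Members of different nodes at the same depth produce different transcripts, so each depth has at most $M$ nodes.

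By \eqref{eq:theta}, the unexpanded nodes at a depth $j<L$ have total mass at most $M\theta/\eta\le\frac12(\eta/2)^j$. Each expanded node passes at least an $\eta$ fraction of its mass to its children. By induction, the nodes at depth $j$ have total mass at least $(\eta/2)^j$. In particular, some node $\cF$ at depth $L$ has $\nu(\cF)\ge(\eta/2)^L/M$. If $B-b\ge d$, then \eqref{eq:inv} gives $|E\cap G|\ge K-(B-b)=b+1$ for $E\in\cF$, which contradicts \eqref{eq:contra}.

\paragraph{The last $d$ elements.} Now suppose that $B-b<d$, so that $\Delta_L\le d$. We have $|U|\le8\omega K$. By Sauer's lemma and \eqref{eq:ratio}, the members have at most $(8e\omega K/d)^d=s^{O(\Lambda)}$ different intersections with $U$. Take the most likely one within $\cF$. It is a set $Z$ with $|Z|\ge K-d$ and $\nu\{E:Z\subseteq E\}\ge s^{-O(\Lambda)}$.

While $|Z|<K$, apply Lemma~\ref{lem:basic}(iii) to $\nu$ conditioned on $Z\subseteq E$. At least $K$ elements have conditional probability at least $1/s$, so we can add a new one to $Z$. After at most $d$ steps we have $|Z|\ge K$ and $\nu\{E:Z\subseteq E\}\ge s^{-O(\Lambda)-d}$. The implied constant does not depend on $C_2$, and $d\le8\Lambda$, so this probability is at least $\theta$ for large $C_2$. Then $Z\subseteq G$, which again contradicts \eqref{eq:contra}.
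\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We need a small $b$-cover of the error system $\cE$. If $B\ge sb$, use Lemma~\ref{lem:basic}(ii). If $B\le d$, then $\Lambda\ge b/2$ by \eqref{eq:Lambda}, and Lemma~\ref{lem:basic}(i) suffices.

So let $d<B<sb$. First restrict $\cE$ to a $B$-cover of size at most $s^{B+2}$, which exists by Lemma~\ref{lem:basic}(i). The members still have size greater than $B$, and Sauer's lemma now gives $\ln|\cE|\le d(B+3)\ln s$.

Start with $U=\emptyset$. Call a member $E$ \emph{unfinished} if $|E\cap U|\le b$, and give it weight $2^{-|E\cap U|}$. While unfinished members exist, let $\nu$ be the distribution on them proportional to weight. By Proposition~\ref{prop:heavy}, one of them has more than $b$ elements $v$ with $\nu_v\ge\theta$. At least one such $v$ lies outside $U$, and we add it to $U$.

Each step multiplies the total weight of the unfinished members by at most $1-\theta/2$. That weight starts at $|\cE|$, and it is at least $2^{-b}$ until $U$ is a $b$-cover. So we end with a $b$-cover of size
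\begin{equation}\label{eq:greedy}
|U|\le1+\frac2\theta\big(b+\ln|\cE|\big)=O\Big(\frac{b\,d\,s\ln s}{\theta}\Big).
\end{equation}
Finally, \eqref{eq:Lambda} gives $\Lambda\ge d/(2s)$, so $d\le2s\Lambda\le s^{2+\Lambda}$. Hence $|U|\le(b+1)\,s^{O(1+\Lambda)}$.
\end{proof}

\begin{remark}[Random Samples]
Let $\eps_x>0$ be the infimum of the error rates of the rivals under the data distribution. By \cite[Theorem 5.2]{BHPS25}, with probability $1-\delta$ every rival makes more than $3b$ mistakes on a clean sample of size $O\big((b+d\log(1/\eps_x)+\log(1/\delta))/\eps_x\big)$. After any $b$ labels are flipped, this sample is a $(b,2b)$-instance. It therefore contains a certificate of size $(b+1)\,s^{O(d)}$, however small $\eps_x$ is.
\end{remark}

\section{Lower Bounds on Certificate Size}\label{sec:lower}

Could the exponent in Theorem~\ref{thm:upper} depend on $d$ alone? We show that all of its dependence on $d$, $b$ and $B$ is needed.

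\begin{theorem}[The Effective Budget Is Necessary]\label{thm:lower}
Let $d\ge2$, $B\ge b\ge0$ and $s\ge256(d+\Lambda)$. There is a finite class $\cH$ with VC dimension at most $d$ and hollow star number at most $s$ such that
\[
\cert_\cH(b,B)\ge(b+1)\Big(\frac{s}{d+\Lambda}\Big)^{(1+\Lambda)/300}.
\]
The bound is witnessed by a realizable dataset. If $s\ge256(d+\Lambda)^2$, it is at least $(b+1)\,s^{(1+\Lambda)/600}$.
\end{theorem}

\begin{proof}
Write $\rho=s/(d+\Lambda)\ge256$. If $\Lambda<66$, we use the singletons on $\{1,\dots,s\}$, as in \cite{BHPS25}. This class has VC dimension $1$ and hollow star number $s$. Take $B+1$ copies of $(i,-1)$ for each $i<s$. A $b$-robust certificate for $(s,+1)$ needs $b+1$ copies of each, so it has size at least $(b+1)(s-1)\ge(b+1)\rho$.

The range $66\le\Lambda<10d$ is treated in Appendix~\ref{app:middle}. Here we treat the main case, $\Lambda\ge\max\{66,10d\}$.

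\paragraph{Parameters.} Let
\[
g=B-b+d,\quad q=\max\{1,\lfloor d/3\rfloor\},\quad a=\lceil q/2\rceil,\quad
L=\Big\lfloor\log_2\frac{B+1}{5g}\Big\rfloor,\quad n=2^L,\quad m=\Big\lfloor\frac s{2\Lambda}\Big\rfloor .
\]
We have $B+d=ge^{\Lambda/d}\ge2d$, so $e^{\Lambda/d}/20\le2^L\le e^{\Lambda/d}$. Since $\Lambda/d\ge10$, it follows that $\Lambda/d\le L\le2\Lambda/d$. As $d/5\le q\le d/2$, we get $qL\le\Lambda$ and $aL\ge\Lambda/10$. Also $m\ge\rho/4$.

\paragraph{The class.} Take $q$ disjoint complete $m$-ary trees of depth $L$. For a node $u$, let $P(u)$ be the set of non-root nodes on the path from the root to $u$, including $u$. A \emph{branch} is a set $P(u)$ with $u$ a leaf. A \emph{fork} is a set $P(u)\cup P(u')$ with $u,u'$ distinct siblings. A \emph{tag} is a choice of $a$ of the trees together with one branch in each.

The domain consists of a test point $x$, the non-root nodes, and the tags. The class contains $h^\star\equiv+1$. For every tuple $\mathbf E=(E_1,\dots,E_q)$, where $E_j$ is a branch or a fork of tree $j$, it also contains a hypothesis $h_{\mathbf E}$. This hypothesis equals $-1$ exactly on $x$, on the nodes of $E_1,\dots,E_q$, and on the tags whose branches all occur in $\mathbf E$. The rivals of $(x,+1)$ are the hypotheses $h_{\mathbf E}$.

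The forks are there to keep hollow stars small. The following claim is proved in Appendix~\ref{app:params}.

\begin{claim}\label{claim:params}
This class has VC dimension at most $d$ and hollow star number at most $a(mL+1)+2\le s$.
\end{claim}

\paragraph{The dataset.} All labels are $+1$, so $h^\star$ makes no mistake. Let
\begin{equation}\label{eq:rp}
r=\lceil4g/q\rceil\qquad\text{and}\qquad p=B+1-qnr+(a-1)r .
\end{equation}
Since $qr\le5g$ and $5gn\le B+1$, we have $p\ge0$. Take $p$ copies of $x$, $r2^{L-i}$ copies of each node at depth $i$, and $B+1$ copies of each tag. Each branch then accounts for $(n-1)r$ examples. Each fork accounts for $nr$ examples, whatever its depth.

A rival that errs on a tag makes at least $B+1$ mistakes. Any other rival uses at most $a-1$ branches, so it makes at least $p+qnr-(a-1)r=B+1$ mistakes. Thus we have a $(b,B)$-instance.

\paragraph{Counting tags.} Suppose that $\mathbf E$ consists of $q$ branches. Apart from tags, $h_{\mathbf E}$ makes
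\begin{equation}\label{eq:deficit}
p+q(n-1)r=B+1-(q-a+1)r\le B+1-2g\le b+1-g
\end{equation}
mistakes. So every $b$-robust certificate contains at least $g$ tag examples on which $h_{\mathbf E}$ errs. If the $q$ branches are chosen independently and uniformly, then $h_{\mathbf E}$ errs on a given tag with probability $m^{-aL}$. The certificate therefore has size at least $gm^{aL}$. Since $g\ge(B+1)/(10\cdot2^L)\ge(b+1)4^{-L}$ and $m/4\ge\sqrt\rho$, this is at least $(b+1)(m/4)^{aL}\ge(b+1)\rho^{\Lambda/20}$.
\end{proof}

\section{Shorter Certificates for Halfspaces}

Halfspaces have hollow star number at most $d+1$, so they lie outside the range of Theorem~\ref{thm:lower}. For them, convexity gives a stronger window lemma. When the slack is at least $d$, this replaces the base $s$ in Theorem~\ref{thm:upper} by a constant, and a geometric version of the construction above gives a matching lower bound. The proof is in Appendix~\ref{app:half}.

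\begin{theorem}[Halfspaces with Slack]\label{thm:half}
There are absolute constants $c,C,\eps_0>0$ for which the following holds. Let $\cH=\{x\mapsto\sign(w^Tx):w\in\R^d\}$ with $d\ge8$, and let $B=(1+\eps)b$ with $d/b\le\eps\le\eps_0$. Then
\[
b\,\eps^{-cd}\le\cert_\cH(b,B)\le b\,\eps^{-Cd}.
\]
\end{theorem}

\section{Discussion}

Among classes of VC dimension at most $d$ and hollow star number at most $s$, the worst-case certificate size is $(b+1)\,s^{\Theta(1+\Lambda)}$ whenever $d\ge2$ and $s\ge256(d+\Lambda)^2$. The upper bound holds for every $s$, but we have not determined the answer for all smaller $s$. In particular, when $B=b$ and $s=O(d)$, it does not improve on \eqref{eq:old}. Our proof also gives no efficient way of finding the certificate. Finally, the classes of Section~\ref{sec:lower} need $s$ to grow with $\log b$ when $B=b$, which leaves the following question about a fixed class.

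\begin{openquestion}
Let $\cH$ have VC dimension $d$ and finite hollow star number $s_0$. Theorem~\ref{thm:upper} gives $s_b\le b^{O(d\log s_0)}$ as $b\to\infty$. Can the exponent be reduced to $O(d)$?
\end{openquestion}

\begin{thebibliography}{BEHW89}\small
\bibitem[ALWZ21]{ALWZ21} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
\bibitem[ARS02]{ARS02} R. Anstee, L. R\'onyai and A. Sali. Shattering news. \emph{Graphs and Combinatorics}, 18, 2002.
\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.
\bibitem[BHMZ20]{BHMZ20} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}, 2020.
\bibitem[BHPS25]{BHPS25} A. Blum, S. Hanneke, C. Pabbaraju and D. Saless. Proofs as explanations: Short certificates for reliable predictions. arXiv:2504.08377, 2025.
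\bibitem[BK22]{BK22} I. B\'ar\'any and G. Kalai. Helly-type problems. \emph{Bulletin of the AMS}, 59, 2022.
\bibitem[BP90]{BP90} I. B\'ar\'any and M. Perles. The Carath\'eodory number for the $k$-core. \emph{Combinatorica}, 10, 1990.
\bibitem[Cla95]{Cla95} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.
\bibitem[Doi73]{Doi73} J.-P. Doignon. Convexity in cristallographical lattices. \emph{Journal of Geometry}, 3, 1973.
\bibitem[FLL+23]{FLL23} F. Fomin, T.-N. Le, D. Lokshtanov, S. Saurabh, S. Thomass\'e and M. Zehavi. Lossy kernelization for (implicit) hitting set problems. arXiv:2308.05974, 2023.
\bibitem[GLT82]{GLT82} A. Gy\'arf\'as, J. Lehel and Zs. Tuza. Upper bound on the order of $\tau$-critical hypergraphs. \emph{Journal of Combinatorial Theory B}, 33, 1982.
\bibitem[GW01]{GW01} B. G\"artner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.
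\bibitem[HW87]{HW87} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.
\bibitem[KL21]{KL21} M. Kim and A. Lew. Leray numbers of tolerance complexes. arXiv:2109.03030, 2021.
\bibitem[MNSZ22]{MNSZ22} E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.
\bibitem[MO11]{MO11} L. Montejano and D. Oliveros. Tolerance in Helly-type theorems. \emph{Discrete \& Computational Geometry}, 45, 2011.
\bibitem[Sau72]{Sau72} N. Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory A}, 13, 1972.
\bibitem[Sel26]{Sel26} S. Selvaraja. Tolerance complexes of chordal graphs and squarefree symbolic powers. arXiv:2611.14384, 2026.
\bibitem[Smo97]{Smo97} R. Smolensky. Well-known bound for the VC-dimension made easy. \emph{Computational Complexity}, 6, 1997.
\bibitem[Tuz85]{Tuz85} Zs. Tuza. Critical hypergraphs and intersecting set-pair systems. \emph{Journal of Combinatorial Theory B}, 39, 1985.
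\end{thebibliography}

\appendix
\section{Supplementary Proofs}

\subsection{Proof of Claim~\ref{claim:params}}\label{app:params}

\paragraph{VC dimension.} Only $h^\star$ labels $x$ by $+1$, so a shattered set of size at least two omits $x$. Its nodes in one tree are pairwise incomparable, because a label $-1$ on a node forces $-1$ on its non-root ancestors. They also lie in a common branch or fork, so there are at most two of them.

Its tags are all labeled $-1$ by some $h_{\mathbf E}$. The labels that $h_{\mathbf E'}$ gives them then depend only on the set $\{j:E'_j=E_j\}$, and $h^\star$ gives the same labels as the empty set does. This allows at most $2^q$ patterns, so there are at most $q$ tags.

The VC dimension is thus at most $3q$, which suffices for $d\ge3$. If $d=2$, then $q=1$, and each tag behaves as an extra child of its leaf. The argument for nodes then covers the tags too, and gives the bound $2$.

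\paragraph{Conditions on one tree.} Call the branches and forks of a tree its \emph{candidates}. An example on a node either requires or forbids that node. A tag labeled $-1$ prescribes the candidate in each of its trees. We show that \emph{if no fork satisfies a collection of such conditions, then some set of at most $mL+1$ of them leaves at most one candidate.}

A prescribed candidate does this alone, and two incomparable required nodes do it together. In the remaining case, let $u$ be the deepest required node, or the root if no node is required. If $P(u)$ contains a forbidden node, two conditions leave no candidate. Otherwise, every sibling of $u$ is forbidden, since no fork satisfies the conditions. Keep the conditions on $u$ and its siblings.

Now walk down from $u$. At each node of the walk, at most one child is not forbidden, again because no fork satisfies the conditions. Keep the conditions on the forbidden children and move to the remaining child, if there is one. We keep at most $m$ conditions per level. A candidate that satisfies them contains $u$ and none of its siblings, and so it must follow the walk. It is therefore the branch at which the walk ends, and there is no such candidate if the walk stops early.

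\paragraph{Hollow star number.} Take an unrealizable dataset. One of its examples rules out $h^\star$. We find at most $a(mL+1)+1$ examples that rule out every $h_{\mathbf E}$. If $(x,+1)$ occurs, it suffices alone. If some tree has no candidate satisfying all its conditions, then $mL+1$ examples leave at most one candidate, and one more example leaves none.

Otherwise, choose for each tree $j$ a candidate $E_j$ that satisfies its conditions, taking a fork whenever possible. Then $h_{\mathbf E}$ can err only on tags labeled $+1$, so it errs on one of them. In each of the $a$ trees of this tag, $E_j$ is a branch, so no fork was available, and $mL+1$ examples force $E_j$. These examples and the tag rule out every rival.

Hence $s_0\le a(mL+1)+2\le2qmL\le2m\Lambda\le s$. \hfill$\blacksquare$

\subsection{The Remaining Case of Theorem~\ref{thm:lower}}\label{app:middle}

Suppose that $66\le\Lambda<10d$. Let $t=\lfloor d/2\rfloor\ge3$ and $m=s-2$. The domain consists of $x$, the \emph{core} $\{1,\dots,m\}$, and one tag for each $(t-1)$-subset $T$ of the core. Besides $h^\star\equiv+1$, the class has a hypothesis $h_J$ for each subset $J$ of the core with $|J|\le t$. It equals $-1$ exactly on $x$, on $J$, and on the tags $T\supseteq J$.

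\paragraph{VC dimension.} A shattered set of size at least two omits $x$ and has at most $t$ core points. Each tag is labeled $-1$ by only $2^{t-1}$ hypotheses, so the set has at most $t$ tags. The VC dimension is at most $2t\le d$.

\paragraph{Hollow star number.} In an unrealizable dataset, one example rules out $h^\star$. We show that $m+1$ examples rule out every $h_J$. We may assume that $(x,+1)$ is absent. Let $P$ be the set of core points labeled $-1$. Let $Z$ be the set of core points that are not labeled $+1$ and that lie in every tag labeled $-1$. At most $m$ examples force $J\subseteq Z$.

If $P\not\subseteq Z$, one more example rules out every $h_J$. If $|P|>t$, then $t+1$ examples do so by themselves. Otherwise choose $J$ with $P\subseteq J\subseteq Z$ and $|J|=\min\{t,|Z|\}$. Then $h_J$ must err on a tag $T$ labeled $+1$. This gives $|J|<t$, so $Z=J\subseteq T$, and this tag rules out every subset of $Z$. Hence $s_0\le m+2=s$.

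\paragraph{Certificate size.} Take $r=\lceil(B+1)/t\rceil$ copies of each core point and $B+1$ copies of each tag, all labeled $+1$. Every $h_J$ errs on $t$ core points or on a tag, so this is a $(b,B)$-instance for $(x,+1)$. Since $r\le(B+d)/t$ and $t\ge d/3$,
\[
\frac{b+1}{2r}\ge\frac d6\cdot\frac b{B+d}=\frac d6\big(1-e^{-\Lambda/d}\big)\ge\frac\Lambda{66}\ge1 .
\]
So $j=\lfloor(b+1)/(2r)\rfloor$ satisfies $\max\{1,\Lambda/132\}\le j\le t/2$.

If $|J|=j$, then $h_J$ makes at most $(b+1)/2$ mistakes on the core. A certificate must therefore contain at least $(b+1)/2$ tag examples with $T\supseteq J$. A given tag contains a uniformly random $j$-subset with probability at most $(t/m)^j$. Since $m/d\ge\sqrt\rho$, the certificate has size at least
\[
\frac{b+1}2\Big(\frac mt\Big)^j\ge(b+1)\Big(\frac md\Big)^j\ge(b+1)\rho^{\Lambda/264}\ge(b+1)\rho^{(1+\Lambda)/300}.
\]
This completes the proof. \hfill$\blacksquare$

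\subsection{Proof of Theorem~\ref{thm:half}}\label{app:half}

\paragraph{Upper bound.} By Helly's theorem we may take $s=d+1$. We show that, for error systems of halfspaces, Lemma~\ref{lem:window} with $k=2\Delta$ holds with $|W|\le\Delta$ and $\eta=e^{-16s}/(4s)$.

This suffices. Restrictions of such systems are again error systems of halfspaces, and our assumptions give $b\ge(B+1)/4$, $B-b\ge d$ and $d<B<sb$. In this case the proof of Proposition~\ref{prop:heavy} requires only \eqref{eq:theta} of $\theta$. With $\omega=1$ and $L=O(\log(1/\eps))$ we may take $\theta=\eps^{O(d)}$, and \eqref{eq:greedy} gives the bound.

For each member $E$, fix a rival weight vector $w_E$ with error set $E$. Let $P$ be the convex hull of all the $w_E$, and let $P_v$ be the convex hull of those with $v\notin E$. Every $w\in P$ is a rival, and it is correct at position $v$ if $w\in P_v$. So every $w\in P$ lies outside at least $\Delta$ of the sets $P_v$. For $R\subseteq G$, put
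\[
P[R]=P\cap\bigcap_{v\in R\cup(V\setminus G)}P_v .
\]
If $P[R]$ is empty, let $D(R)=\emptyset$. Otherwise let $w(R)$ be its unique point of least norm, and let $D(R)=\{v:w(R)\notin P_v\}$. This is a subset of $G\setminus R$ of size at least $\Delta$.

At most $s$ elements $v\in R$ satisfy $v\in D(R\setminus\{v\})$. To see this, apply Helly's theorem to the sets defining $P[R]$, together with the open ball of radius $\|w(R)\|$ about the origin if $P[R]\ne\emptyset$. At most $s$ of these sets already have empty intersection. Removing any other element of $R$ leaves $P[R]$ empty in the first case, and leaves $w(R)$ unchanged in the second.

Let $\lambda=8s/\Delta$ and $\pi=1-e^{-\lambda}$. Draw $E\sim\nu$, and then put each element of $G\setminus E$ into $R$ independently with probability $\pi$. As in \cite{Cla95,GW01}, conditionally on $E$,
\[
\Ex|D(R)\setminus E|=\frac{1-\pi}{\pi}\sum_{v\in G\setminus E}\bP\big[v\in R\text{ and }v\in D(R\setminus\{v\})\big]\le\frac s\lambda=\frac\Delta8 .
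\]
So $|D(R)\setminus E|\le\Delta/2$ with probability at least $3/4$.

Compare this with the product law, in which $R$ is sampled from all of $G$ independently of $E$. Our law has density at most $e^{16s}\,\mathbf 1[E\cap R=\emptyset]$ with respect to it. Writing $\cE_R$ for the members disjoint from $R$, we get $\bP[\nu(\cE_R)\le s\eta]\le e^{16s}s\eta=1/4$. If $\nu(\cE_R)>s\eta$, then any $s$ elements outside $G$ are avoided by some member of $\cE_R$, so $P[R]\ne\emptyset$ by Helly's theorem.

Let $W(R)$ consist of the first $\Delta$ elements of $D(R)$, or be empty if $D(R)$ is. We have shown that $|E\cap W(R)|\ge\Delta/2$ with probability at least $1/2$. Under the product law this event has probability at least $e^{-16s}/2\ge\eta$, so some fixed $R$ gives the required window.

\paragraph{Lower bound.} Let $q=\lfloor d/2\rfloor-1\ge3$. Write weight vectors as $(\alpha,\beta,z)\in\R\times\R\times\R^{2q}$, ignoring a spare coordinate if $d$ is odd. The test point is $(1,0,0)$ with label $+1$, so the rivals are the vectors with $\alpha<0$. Encode a strict inequality $c_0+\langle f,z\rangle>0$ by the example $((1,c_0,f),+1)$. The weight vector $(1,0,0)$ is correct on all such examples.

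Include $B+1$ copies of the inequality $1>0$. Every rival with $\beta\le0$ errs on all of them. Any other rival can be scaled to have $\beta=1$. It then errs on every inequality that $z$ violates, and on no others if $|\alpha|$ is small. So it is enough to count violated inequalities.

Let $g=B-b+d$, $a=\lceil q/2\rceil$ and $n=\lfloor(B+1)/(5g)\rfloor$, and define $r$ and $p$ by \eqref{eq:rp}. For small $\eps_0$ we have $n\ge1/(20\eps)\ge4$. Let $\Pi$ be a regular $n$-gon whose vertices are unit vectors $e_1,\dots,e_n\in\R^2$. Choose $\delta>0$ so small that $a\delta<1-\cos(2\pi/n)$ and the caps $\{u\in\Pi:\langle e_\ell,u\rangle>1-\delta\}$ are pairwise disjoint. Writing $z=(z_1,\dots,z_q)$ with $z_j\in\R^2$, take:
\begin{enumerate}
\item $B+1$ copies of each inequality defining $z_j\in\operatorname{int}\Pi$, for every $j$;
\item $r$ copies of $\langle e_\ell,z_j\rangle>1-\delta$, for every $j$ and $\ell$;
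\item $B+1$ copies of the tag $\sum_{j\in I}\langle e_{\ell_j},z_j\rangle<a(1-\delta)$, for every set $I$ of $a$ indices and every choice of $(\ell_j)_{j\in I}$;
\item $p$ copies of the false inequality $0>0$.
\end{enumerate}

A point $z$ that satisfies all inequalities of types 1 and 3 has at most $a-1$ blocks in caps. It therefore violates at least $p+qnr-(a-1)r=B+1$ inequalities, and we have a $(b,B)$-instance.

Now choose $\ell_1,\dots,\ell_q$ independently and uniformly, and set $z_j=(1-\delta/2)e_{\ell_j}$. By the calculation in \eqref{eq:deficit}, this point violates at most $b+1-g$ inequalities other than tags. By the choice of $\delta$, it violates a given tag only if all $a$ of the tag's directions match, which has probability $n^{-a}$. So every $b$-robust certificate has size at least $gn^a\ge\eps b\,(20\eps)^{-a}$. Since $a\ge2$, this is at least $b\,\eps^{-a/4}$ for $\eps\le20^{-4}$, and $a=\Omega(d)$. \hfill$\blacksquare$

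\end{document}
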